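# Sharp Dimension-Free Sample Sizes for Stationary Points of CVaR-Approximated Affine Joint Chance Constraints under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Xu and Wang proved exponential convergence of stationary points when sample average approximation (SAA) is applied to the Conditional Value at Risk (CVaR) approximation of a joint chance constraint. Under an error bound, they suggested a sample size of order $n\epsilon^{-2}$, up to a logarithm, for accuracy $\epsilon$ in dimension $n$. We determine how far this can be improved for $m$ affine constraints with bounded coefficients on a bounded domain. The objective is smooth and may be nonconvex, and Slater's condition and a Lipschitzian error bound hold with fixed constants. For risk level $\alpha\le1/4$, small $\epsilon$ and $n$ above an absolute constant, SAA needs order $\alpha^{-1}\epsilon^{-2}\min\{n,\epsilon^{-2}\ln(m/\alpha)\}$ samples in the worst case, even when it is solved globally. We match the first term up to a factor $\ln(1/\epsilon)$ and the second up to a constant. The latter requires a new maximal inequality for maxima of affine functions. For the difference-of-convex (DC) approximation with $m\ge2$, no dimension-free bound exists: its local minimizers can require order $\alpha^{-1}\epsilon^{-2}n\ln m$ samples.

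**Keywords** Joint chance constraints · CVaR · DC-approximation · Stationary point · Sample size · Lower bound

## 1 Introduction

A joint chance constraint is often replaced by a CVaR constraint [2, 3] or a DC constraint [4], and the resulting expectation by a sample average. Sun, Xu and Wang [1] showed for both schemes that stationary points of the sampled problem approach the true stationary set at an exponential rate. After their Theorem 4.3, they indicate that an error bound for the Karush–Kuhn–Tucker (KKT) system leads, for CVaR, to a sample size of order $n\epsilon^{-2}\ln(1/\epsilon)$. The details are left to the reader, and neither the number $m$ of joint constraints nor the risk level $\alpha$ appears explicitly.

We ask whether the factor $n$ is necessary, and what the joint structure costs. Let $N^*$ be the worst-case sample size, with confidence $1/2$, over the bounded affine problems satisfying Assumptions 2.1–2.2 below. For $\alpha\le1/4$, small $\epsilon$ and $n$ above an absolute constant, we prove

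$$\frac{\min\{n,\ \epsilon^{-2}\ln(m/\alpha)\}}{C\,\alpha\epsilon^2}\ \le\ N^*\ \le\ C_K\,\frac{\min\{n\ln(1/\epsilon),\ \epsilon^{-2}\ln(m/\alpha)\}}{\alpha\epsilon^2}. \tag{1}$$

Here $K$ is the constant in the assumptions, taken sufficiently large. Thus linear growth in $n$ is unavoidable until $n$ reaches $\epsilon^{-2}\ln(m/\alpha)$, and it stops there. In higher dimensions the worst-case error has the exact order $(\ln(m/\alpha)/(\alpha N))^{1/4}$. The DC scheme behaves differently. Under the corresponding assumptions, its local minimizers can require a sample size proportional to the product $n\ln m$.

Root-$N$ estimates for sampled subdifferentials are available with dimension-dependent constants [5–7]. Uniform convergence of nonsmooth gradients cannot be dimension-free [8], and it may fail altogether [9]. The closest earlier result is due to Davis and Drusvyatskiy [10], who obtain a dimension-free rate $N^{-1/4}$ for the graphs of subdifferentials of generalized linear losses. Our lower bound shows that, for CVaR, the exponent $1/4$ cannot be raised even with an error bound, a single constraint and a global solver.

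Matching the lower bound requires a new uniform estimate. Vector contraction [11], applied directly, gives a sample size of order $m\alpha^{-2}\epsilon^{-4}$. Covering arguments for maxima of linear functions, as in [12, 13], improve the dependence on $m$ but introduce powers of $\ln N$. Theorem 3.1 gives the Rademacher bound $C\sqrt{N\ln(em)}$ without such factors, together with a refinement for rare events. To our knowledge this bound is new.

Section 2 states the assumptions, and Sect. 3 proves the maximal inequality. Sections 4 and 5 give the upper and lower bounds in (1). Section 6 treats the DC-approximation, and Sect. 7 discusses what remains open. An occupancy estimate is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|W\|_2:=(\mathbb E\|W\|^2)^{1/2}$ for a random vector $W$. We put $t_+:=\max(t,0)$. The distance from $x$ to a set $D$ is $d(x,D)$, and $\mathbb D(D_1,D_2):=\sup_{x\in D_1}d(x,D_2)$, with value $0$ for empty $D_1$. The normal cone of a convex set $D$ is $\mathcal N_D$.

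We write $\operatorname{Ent}$ for Shannon entropy and $\mathsf I$ for mutual information. The letter $C$ denotes an absolute constant, and $C_K$ a constant depending only on $K$. Both may change between occurrences. Probabilities are outer probabilities where necessary.

### 2.2 Problem Statement

Let $\alpha\in(0,1/4]$, $c_i(x,\xi):=a_i(\xi)^Tx+b_i(\xi)$ for $i=1,\dots,m$, and $c:=\max_ic_i$. The CVaR approximation of the constraint $\operatorname{Prob}\{c(x,\xi)\le0\}\ge1-\alpha$ leads to the *true problem*

$$\min_{(x,\eta)\in\mathcal X\times\mathbb R}f(x)\quad\text{s.t.}\quad H(x,\eta):=\eta+\frac1\alpha\mathbb E\big[(c(x,\xi)-\eta)_+\big]\le0. \tag{2}$$

The *SAA problem* replaces the law $P$ of $\xi$ by the empirical law $P_N$ of $N$ independent copies. Its constraint function is $H_N$. The true and sample CVaR are $R(x):=\min_\eta H(x,\eta)$ and $R_N(x):=\min_\eta H_N(x,\eta)$, and we put $\Delta:=R_N-R$.

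For $z=(x,\eta)$ and $\lambda\ge0$, the KKT residual is

$$r(z,\lambda):=d\big(0,(\nabla f(x),0)+\lambda\partial H(z)+\mathcal N_{\mathcal X\times\mathbb R}(z)\big)+|\min\{\lambda,-H(z)\}|.$$

Let $Z^*$ be the set of $z$ with $r(z,\lambda)=0$ for some $\lambda\ge 0$, and let $X^*$ be the set of their $x$-components. Define $X_N$ in the same way for the SAA problem. Fix $K\ge1$.

**Assumption 2.1** The set $\mathcal X$ is convex, compact and contained in the unit ball of $\mathbb R^n$. The coefficients satisfy $\|a_i(\xi)\|\le2$ and $|b_i(\xi)|\le2$. On $\mathcal X$, the gradient $\nabla f$ is bounded by $K$ and is $K$-Lipschitz.

Consequently $|c|\le4$ on $\mathcal X$, and $R$ and $R_N$ are convex and $2$-Lipschitz.

**Assumption 2.2** (a) There is $x_0\in\mathcal X$ with $R(x_0)\le-1/K$. (b) For all $z\in\mathcal X\times[-4,4]$ and $\lambda\ge0$, we have $d(z,Z^*)\le K\,r(z,\lambda)$.

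Part (b) is the condition discussed after [1, Theorem 4.3], with exponent one. We impose it on the whole bounded region because we seek estimates that are uniform over problems.

## 3 A Maximal Inequality

Put $\psi(q):=q\ln(em/q)$ and $\psi(0):=0$. This function is concave and increasing on $[0,1]$.

**Theorem 3.1** *For $j=1,\dots,N$, let $\phi_j(z):=\max_{0\le i\le m}(a_{ij}^Tz+b_{ij})$ on a Euclidean space, where $\|a_{ij}\|\le1$, $a_{0j}=0$ and $b_{0j}=0$. Let $\sigma$ be uniform on $\{-1,1\}^N$, let $Z$ be any vector depending on $\sigma$, and put $q:=N^{-1}\sum_j\operatorname{Prob}\{\phi_j(Z)>0\}$. Then*

$$\mathbb E\sum_{j=1}^N\sigma_j\phi_j(Z)\le C\|Z\|_2\sqrt{N\psi(q)}.$$

*In particular, $\mathbb E\sup_{\|z\|\le1}\sum_j\sigma_j\phi_j(z)\le C\sqrt{N\ln(em)}$.*

The proof reveals $Z$ through increasingly accurate Gaussian observations. The use of minimum-norm approximations comes from Talagrand's treatment of ellipsoids [15] and van Handel's interpolation method [16]. Chaining with mutual information is due to Asadi, Abbe and Verdú [17]. The additional idea here is to charge each scale only for the information it reveals about the *active indices*. The total charge is then bounded by their entropy, whatever the number of scales.

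*Proof* The cases $q=0$ and $Z=0$ are trivial. By rescaling, assume $\|Z\|_2=1$.

Put $F_j:=\phi_j(Z)$ and $F:=(F_1,\dots,F_N)$. Let $\iota_j$ be the smallest index attaining the maximum in $\phi_j(Z)$, and put $a_j^\star:=a_{\iota_jj}$. Then

$$\sum_j\mathbb E\|a_j^\star\|^2\le qN,\qquad\sum_j\operatorname{Ent}(\iota_j)\le\sum_j\psi(\operatorname{Prob}\{\iota_j\ne0\})\le N\psi(q). \tag{3}$$

Set $A:=\sum_{i,j}a_{ij}a_{ij}^T$ and $\Lambda:=m/q\ge1$, so that $\operatorname{tr}A\le\Lambda qN$. For a random vector $W$, possibly depending on further randomness, define

$$[W]^2:=\sum_j\mathbb E(W^Ta_j^\star)^2+\Lambda^{-1}\mathbb E[W^TAW],$$

$$D(W):=\max\Big\{[W-Z],\ \Big(\sum_j\mathbb E(\phi_j(W)-F_j)_+^2\Big)^{1/2}\Big\}.$$

Here $[\cdot]$ is a seminorm with $[W]^2\le2\mathbb E[W^TAW]$. The functional $D$ is convex, $D(Z)=0$, and $D(\mathbb E[W|\sigma])\le D(W)$ by Jensen's inequality.

*Step 1: the scales.* Choose $\gamma_0>\max\{D(0),\|F\|_2\}$ and put $\gamma_k:=10^{-k}\gamma_0$. Let $Z_k$ minimize $\|W\|_2$ over functions $W$ of $\sigma$ with $D(W)\le\gamma_k$. Conditioning on $\sigma$ shows that further randomness cannot lower this minimum.

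Put $\nu_k:=\|Z_k\|_2^2$ and $\nu_{-1}:=0$. Then $Z_0=0$ and $\nu_k\le1$. Since the $Z_k$ are projections of the origin onto nested convex sets,

$$\|Z_k-Z_{k-1}\|_2^2\le\nu_k-\nu_{k-1}. \tag{4}$$

Define $v_0:=1$, $v_k:=v_{k-1}/2+2(\nu_k-\nu_{k-2})$ and $\lambda_k:=\gamma_k^2/v_k$. Then $\sum_{k\ge1}v_k\le9$ and $\lambda_{k+1}\le\lambda_k/2$.

Let $\Pi_k$ be the spectral projection of $A$ onto eigenvalues at least $\lambda_k$. Put $Q_k:=\chi(A/\lambda_k)$, where $\chi(t):=\mathbf 1_{\{t\ge1\}}\min\{1,\Lambda/t\}$. The geometric decay of $\lambda_k$ gives $\sum_kQ_k\preceq(3+\log_2\Lambda)I$. Therefore the numbers

$$T_k:=\sum_j\mathbb E[(a_j^\star)^TQ_ka_j^\star]+\Lambda^{-1}\operatorname{tr}(AQ_k)\qquad\text{satisfy}\qquad\sum_kT_k\le CN\psi(q). \tag{5}$$

*Step 2: the observations.* We construct observations $Y_k$ inductively. Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$, and put $\hat Z_k:=\mathbb E[Z_k|\mathcal F_k]$. We will ensure that

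$$[Z_k-\hat Z_k]\le6\gamma_k,\qquad\|F-\mathbb E[F|\mathcal F_k]\|_2\le8\gamma_k,\qquad\|Z_k-\hat Z_k\|_2^2\le\nu_k-\nu_{k-1}. \tag{6}$$

These inequalities hold for $k=0$, with $\mathcal F_0$ trivial. Suppose they hold for $k-1$, and put $U:=Z_k-\hat Z_{k-1}$. By (4) and (6),

$$\|U\|_2^2\le v_k,\qquad[U]\le\gamma_k+7\gamma_{k-1}=71\gamma_k.$$

Take a new independent standard Gaussian vector $g$, and set

$$Y_k:=\Pi_kU+s_kQ_k^{1/2}g,\qquad J_k:=\sum_j\mathsf I(\iota_j;Y_k\,|\,\mathcal F_{k-1}).$$

By Bayes' formula and dominated convergence, $J_k$ is a bounded continuous function of $s_k>0$. We may therefore choose $s_k$ so that

$$s_k^2\,(T_k+J_k+2^{-k}qN)=\gamma_k^2. \tag{7}$$

On the range of $\Pi_k$ we have $Q_k^{-1}\preceq I+A/(\Lambda\lambda_k)$. Comparing the conditional law of $Y_k$ with the law of $s_kQ_k^{1/2}g$ gives

$$\mathsf I(\sigma;Y_k\,|\,\mathcal F_{k-1})\le\frac{\|U\|_2^2+[U]^2/\lambda_k}{2s_k^2}\le\frac{Cv_k}{s_k^2}. \tag{8}$$

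*Step 3: verification of* (6). Let $(\tilde\sigma,\tilde g)$ be a conditionally independent copy of $(\sigma,g)$ given $\mathcal F_k$. Let $\tilde Z_k$, $\tilde F$ and $\tilde U$ be computed from $\tilde\sigma$. The seminorm $[\cdot]$ still uses the vectors $a_j^\star$ of the original $\sigma$. Both copies produce the same $Y_k$, so

$$Z_k-\tilde Z_k=(I-\Pi_k)(U-\tilde U)+s_kQ_k^{1/2}(\tilde g-g).$$

Each of $[(I-\Pi_k)U]^2$ and $[(I-\Pi_k)\tilde U]^2$ is at most $2\lambda_kv_k=2\gamma_k^2$. Also $[Q_k^{1/2}g]^2=T_k$.

The vector $\tilde g$ is standard Gaussian and independent of $\mathcal F_{k-1}$. It is also conditionally independent of $\iota_j$ given $\mathcal F_k$. Hence

$$\mathsf I(\iota_j;\tilde g)\le\mathsf I(\iota_j;\tilde g\,|\,\mathcal F_{k-1})\le\mathsf I(\iota_j;Y_k\,|\,\mathcal F_{k-1}).$$

For a unit vector $e$ we have $\mathbb E\exp((e^Tg)^2/4)=\sqrt2$. The variational formula for relative entropy [22] then gives $\int(e^Tw)^2\mu(dw)\le2+4\operatorname{KL}(\mu\,\|\,\operatorname{law}(g))$ for every probability measure $\mu$. Apply this to the conditional law of $\tilde g$ given $\iota_j$, and use $\|Q_k^{1/2}a_j^\star\|\le1$. Summing over $j$ yields $[Q_k^{1/2}\tilde g]^2\le2T_k+4J_k$. Thus, by (7),

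$$[Z_k-\tilde Z_k]\le2\sqrt2\,\gamma_k+3s_k\sqrt{T_k+J_k}\le6\gamma_k.$$

Averaging over $\tilde\sigma$ proves the first inequality in (6).

Since $a_j^\star$ is a subgradient of $\phi_j$ at $Z$,

$$F_j-\tilde F_j\le(Z-\tilde Z_k)^Ta_j^\star+(\phi_j(\tilde Z_k)-\tilde F_j)_+.$$

By exchangeability, $\mathbb E\operatorname{Var}(F_j|\mathcal F_k)=\mathbb E(F_j-\tilde F_j)_+^2$. It follows that $\|F-\mathbb E[F|\mathcal F_k]\|_2\le[Z-\tilde Z_k]+\gamma_k\le8\gamma_k$. This is the second inequality.

Finally, $[\hat Z_k-Z]\le7\gamma_k$, and convexity gives

$$\phi_j(\hat Z_k)-F_j\le\mathbb E[\phi_j(Z_k)-F_j\,|\,\mathcal F_k]+\mathbb E[F_j|\mathcal F_k]-F_j.$$

Hence $D(\hat Z_k)\le9\gamma_k\le\gamma_{k-1}$, and so $\|\hat Z_k\|_2^2\ge\nu_{k-1}$. The third inequality follows from $\|Z_k-\hat Z_k\|_2^2=\nu_k-\|\hat Z_k\|_2^2$.

*Step 4: summation.* Put $M_k:=\mathbb E[\sigma|\mathcal F_k]$. Pinsker's inequality, independence of the $\sigma_j$, and (8) give

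$$\|M_k\|_2^2\le2\,\mathsf I(\sigma;Y_1,\dots,Y_k)\le C\sum_{l\le k}v_l/s_l^2.$$

By (6), $\mathbb E[(M_k-M_{k-1})^TF]\le8\gamma_{k-1}\|M_k\|_2$. Moreover, $|\mathbb E[(\sigma-M_k)^TF]|\le8\gamma_k\sqrt N\to0$. Summing the geometric series, and using (7) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E[\sigma^TF]\le C\sum_{l\ge1}\sqrt{v_l}\,\frac{\gamma_l}{s_l}\le C\Big(\sum_{l\ge1}(T_l+J_l+2^{-l}qN)\Big)^{1/2}.$$

The chain rule gives $\sum_lJ_l\le\sum_j\operatorname{Ent}(\iota_j)$. Now (3) and (5) complete the proof. □

## 4 Convergence Analysis

### 4.1 Uniform Estimates for the Sample CVaR

For a single random variable, deviation bounds for CVaR with exponent proportional to $\alpha N$ go back to Brown [19]. The next bound holds uniformly in $x$, with a prefactor independent of $n$.

**Proposition 4.1** *Under Assumption 2.1, for every $\delta>0$,*

$$\operatorname{Prob}\Big\{\sup_{\mathcal X}|\Delta|>\delta\Big\}\le\frac{2em}{\alpha}\,e^{-\alpha N\delta^2/C}.$$

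*Proof* By continuity, it suffices to treat finite subsets of $\mathcal X$. Fix such a subset and a sign $\varsigma$, and let $\hat x$ maximize $\varsigma\Delta$ over the subset. Suppose that the event $\mathcal E:=\{\varsigma\Delta(\hat x)>\delta\}$ has probability $\beta>0$.

For $0<t<1$, put $P_t:=(1-t)P+tP_N$. Let $\eta_t$ be the smallest $(1-\alpha)$-quantile of $c(\hat x,\cdot)$ under $P_t$. The CVaR under $P_t$ is concave and Lipschitz in $t$, with supergradient $\alpha^{-1}(P_N-P)(c(\hat x,\cdot)-\eta_t)_+$.

Define $\phi((x,s),\xi):=(c(x,\xi)-s-4)_+$. Put $Z_t:=(\hat x,\eta_t-4)$ on $\mathcal E$ and $Z_t:=0$ elsewhere. Since $\phi(0,\cdot)=0$,

$$\alpha\beta\delta\le\int_0^1\mathbb E\big[\varsigma(P_N-P)\phi(Z_t,\cdot)\big]\,dt,\qquad\|Z_t\|_2^2\le65\beta. \tag{9}$$

As in [18], generate the sample by drawing $2N$ independent copies $\xi^{j,\pm}$ and selecting $\xi^{j,\sigma_j}$. The integrand in (9) then equals

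$$\frac{\varsigma}{N}\,\mathbb E\sum_j\sigma_j\big(\phi(Z_t,\xi^{j,+})-\phi(Z_t,\xi^{j,-})\big).$$

Given the $2N$ copies, let $q^\pm$ be the expected fraction of indices $j$ with $\phi(Z_t,\xi^{j,\pm})>0$. Because $P_t\{c(\hat x,\cdot)>\eta_t\}\le\alpha$,

$$\mathbb E[q^++q^-]\le\frac{\alpha\beta}{t(1-t)},\qquad\text{and hence}\qquad\mathbb E\psi(q^\pm)\le\frac{\alpha\beta}{t(1-t)}\ln\frac{em}{\alpha\beta}.$$

Apply Theorem 3.1 conditionally to each of the two sums, with $\phi$ divided by $\sqrt5$, and then use the Cauchy–Schwarz inequality. As $(t(1-t))^{-1/2}$ is integrable, (9) gives

$$\alpha\beta\delta\le C\beta\Big(\frac\alpha N\ln\frac{em}{\alpha\beta}\Big)^{1/2}.$$

Solve for $\beta$ and add the bounds for the two signs. □

A routine covering argument handles small dimensions.

**Proposition 4.2** *Under Assumption 2.1, for $0<\delta\le1$, the inequalities*

$$|\Delta(x)|\le\delta,\qquad|\Delta(x)-\Delta(y)|\le\delta\|x-y\|+\delta^2\qquad(x,y\in\mathcal X) \tag{10}$$

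*hold with probability at least $1-2(21/\delta^2)^{2n}e^{-\alpha N\delta^2/C}$.*

*Proof* Let $h_0,h_1$ be bounded functions of $\xi$ whose difference $h:=h_1-h_0$ satisfies $|h|\le1$. Let $V$ be the absolute difference between their CVaR sampling errors. For $h_t:=h_0+th$, choose a weight

$$\theta_t=\mathbf 1_{\{h_t>\eta\}}+p\,\mathbf 1_{\{h_t=\eta\}},\qquad p\in[0,1],$$

with $P\theta_t=\alpha$. Choose $\theta_t^N$ in the same way for $P_N$.

The CVaR of $h_t$ is convex in $t$, with subgradient $\alpha^{-1}P(\theta_th)$. Any two weights of this form are pointwise ordered, so $P_N|\theta_t^N-\theta_t|=|(P_N-P)\theta_t|$. Therefore

$$\alpha V\le\int_0^1\big(|(P_N-P)(\theta_th)|+|(P_N-P)\theta_t|\big)\,dt.$$

If $|W|\le\theta_t$ and $0\le s\le1$, then $\mathbb E\exp(sN|(P_N-P)W|)\le2e^{\alpha Ns^2}$. Jensen's and Markov's inequalities give $\operatorname{Prob}\{V>\delta/8\}\le2e^{-\alpha N\delta^2/1024}$.

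Take a $\delta^2/10$-net of $\mathcal X$ with at most $(21/\delta^2)^n$ points. For net points $x,y$, apply the last bound, after scaling, to the pairs $(0,c(x,\cdot))$ and $(c(x,\cdot),c(y,\cdot))$. With the stated probability, $|\Delta(x)|\le\delta/2$ and $|\Delta(x)-\Delta(y)|\le\delta\|x-y\|/4$ on the net. Since $\Delta$ is $4$-Lipschitz, (10) follows. □

### 4.2 Exponential Rate for Stationary Points

We pass to stationary points by a proximal step, in the spirit of [10].

**Lemma 4.1** *Under Assumptions 2.1–2.2, the inequalities (10) imply $\mathbb D(X_N,X^*)\le C_K\delta$.*

*Proof* We may assume $\delta\le1/(2K)$. Let $x\in X_N$ have multiplier $\lambda$, and put $p:=\nabla f(x)$. By convexity of $H_N$, the point $x$ minimizes $p^Tx'+\lambda R_N(x')$ over $x'\in\mathcal X$, and $\min\{\lambda,-R_N(x)\}=0$. Comparison with $x_0$ gives $\lambda\le4K^2$.

Let $y$ minimize $p^Ty+\lambda R(y)+\frac12\|y-x\|^2$ over $\mathcal X$. Adding the two minimality inequalities gives $\frac12\|y-x\|^2\le\lambda(\Delta(y)-\Delta(x))$. Hence $\|y-x\|\le C_K\delta$ by (10).

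Let $\eta\in[-4,4]$ minimize $H(y,\cdot)$. The optimality condition for $(y,\eta)$ gives

$$r((y,\eta),\lambda)\le(K+1)\|y-x\|+|R(y)-R_N(x)|\le C_K\delta.$$

Now apply Assumption 2.2(b). □

**Theorem 4.1** *Under Assumptions 2.1–2.2, for $0<\epsilon\le1/2$,*

$$\operatorname{Prob}\{\mathbb D(X_N,X^*)>\epsilon\}\le\min\Big\{\frac{2em}\alpha\,e^{-\alpha\epsilon^4N/C_K},\ \Big(\frac{C_K}{\epsilon}\Big)^{4n}e^{-\alpha\epsilon^2N/C_K}\Big\}.$$

*Proof* The bound $\sup_{\mathcal X}|\Delta|\le\delta^2/2$ implies (10) when $\delta\le1$. Combine Lemma 4.1, for $\delta=\epsilon/C_K$, with each of the two propositions. □

## 5 A Matching Lower Bound

### 5.1 An Occupancy Model

Both of our examples use the following random scenario. It is *marked* with probability $\pi$. A marked scenario has a uniform block $g\in\{1,\dots,G\}$ and uniform labels $\ell_1,\dots,\ell_{m'}\in\{1,\dots,l\}$, all independent, where $l\ge2$. There are $M:=m'l$ pairs $k=(i,\ell)$. The scenario *hits* $(g,k)$ if it is marked, its block is $g$, and $\ell_i=\ell$.

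In a sample of size $N$, let $n_{g,k}$ count the hits of $(g,k)$. Put

$$S:=\sum_g\min_kn_{g,k},\qquad\bar\mu:=N\pi/l.$$

**Lemma 5.1** *There is an absolute $\kappa_0>0$ with the following property. If $0<\delta\le\kappa_0$ and $\delta^2\bar\mu\le\kappa_0G\ln M$, then $\operatorname{Prob}\{S>(1-\delta)\bar\mu\}\le1/(\delta^2\bar\mu)$.*

The proof is in the Appendix.

### 5.2 The Example

We build a true problem with $M^G$ optimal solutions, each selecting a different tail event. The SAA problem prefers an event that is underrepresented in the sample, and this displaces one common coordinate. Maxima over nearly orthogonal vectors were used by Feldman [14] to force dimension dependence in convex stochastic optimization. We use up to order $\epsilon^{-2}$ small copies of that device.

**Example 5.1** Let $n\ge n_0$ and $\epsilon\le\epsilon_0$, where the absolute constants $n_0,\epsilon_0$ ensure that

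$$G:=\min\{\lfloor(800\epsilon)^{-2}\rfloor,\ \lfloor(n-2)/12\rfloor\}\ge40000.$$

Let $d\ge1$ be the largest integer with $12dG\le n-2$ and $d\le\lfloor\log_2m\rfloor+\lfloor\log_2(1/\alpha)\rfloor$. Write $M:=2^d=m'l$ with integers $m'\le m$ and $2\le l\le1/\alpha$. Then

$$G\ln M\ge\min\{n,\epsilon^{-2}\ln(m/\alpha)\}/C. \tag{11}$$

Put $\pi:=\alpha l/2\in[\alpha,1/2]$, $\rho:=1/(2\sqrt G)\in[400\epsilon,1/400]$ and $\omega:=\epsilon^2/4$.

Choose $M$ unit vectors $e_k\in\mathbb R^{12d}$ with pairwise inner products at most $1/2$. They exist by Hoeffding's inequality for random sign vectors. Since $\|e_k+e_{k'}\|\le\sqrt3<1.8$, the caps $\{y:\|y\|\le\rho,\ e_k^Ty\ge0.9\rho\}$ are disjoint.

The decision is $x=(y_1,\dots,y_G,u,v)$. The set $\mathcal X$ is given by $\|y_g\|\le\rho$, $|u|\le4\epsilon$ and $|v|\le1/2$, with any unused coordinates fixed at zero. Let $f:=v+f_0(y,u)$, where

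$$f_0(y,u):=\tfrac12u^2-\tfrac12u-\tfrac12\sum_{g,k}(e_k^Ty_g-0.9\rho)_+^2.$$

Take independent uniform variables $\omega_1,\dots,\omega_m$ on $[-\omega,\omega]$, and set

$$c_i:=\begin{cases}e_{(i,\ell_i)}^Ty_g-0.95\rho+u-v+\omega_i&\text{for a marked scenario},\\-v+\omega_i&\text{otherwise}.\end{cases}$$

Rows $i>m'$ use the same vector as row $1$.

**Proposition 5.1** *Example 5.1 satisfies Assumptions 2.1–2.2 with an absolute constant $K_0$.*

*Proof* Assumption 2.1 is immediate from the disjointness of the caps. Slater's condition holds at $(0,0,1/2)$. It remains to prove the error bound.

Put $\bar c:=c+v$, $s:=\eta+v$ and $t_g:=\max_ke_k^Ty_g$. Always $|\bar c|\le2\rho$. Unmarked scenarios have probability at least $1/2$ and satisfy $|\bar c|\le\omega$. When $t_g>0.9\rho$, its maximizer $k$ is unique. The scenarios hitting this $(g,k)$ have probability $\alpha/(2G)$, and for them $\bar c$ is within $\omega$ of $t_g-0.95\rho+u$. All other marked scenarios have $\bar c<-\omega$.

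Write $H=\bar H(y,u,s)-v$, where $\bar H:=s+\alpha^{-1}\mathbb E(\bar c-s)_+\ge-2\rho$. The gradient of $H$ in $((y,u),v,\eta)$ is $(\zeta,-p,1-p)$, with

$$p:=\alpha^{-1}\operatorname{Prob}\{\bar c>s\},\qquad\zeta:=\alpha^{-1}\mathbb E[\mathbf 1_{\{\bar c>s\}}\nabla\bar c].$$

Since $d(z,Z^*)\le10$, we may assume that $r:=r(z,\lambda)<1/10$. Let $\nu$ be the normal vector attaining the distance in $r$.

*Step 1: the multiplier and the threshold.* If $v=-1/2$, then $H>r$, which is impossible. Hence $\nu_v\ge0$. The last two residual components are $1-\lambda p+\nu_v$ and $\lambda(1-p)$. They imply $\lambda\ge1-\sqrt2\,r>0.85$. Consequently $|H|\le r$ and $|1-p|\le1.2r<1/8$.

It follows that $\alpha/2<\operatorname{Prob}\{\bar c>s\}<1/2$, which forces $|s|\le\omega$. Then $|\bar H|\le3\rho$ and $|v|<1/2$. Thus $\nu_v=0$ and $|\lambda-1|\le2r$.

Since $|s|\le\omega$, there are $\theta_g\in[0,1]$ such that

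$$\zeta_g=\frac{\theta_g}{2G}\,e_k,\qquad\zeta_u=\sum_g\frac{\theta_g}{2G},$$

where $k$ attains $t_g$. Here $\theta_g=0$ if $t_g<0.93\rho$, and $\theta_g=1$ if $t_g>0.97\rho$. In particular $\|\zeta\|\le1$. Hence $w:=\nabla f_0+\zeta+\nu_{(y,u)}$ satisfies $\|w\|\le3r$.

*Step 2: the blocks.* The vector $\nu_g$ vanishes inside the ball and is parallel to $y_g$ on its boundary. We define $y_g'$ in three cases.

- If $t_g\le0.9\rho$, put $y_g':=y_g$.
- If $0.9\rho<t_g<0.93\rho$, put $y_g':=(0.9\rho/t_g)y_g$. Here $\|w_g\|\ge(t_g-0.9\rho)\sqrt{1-0.93^2}$, so $\|y_g-y_g'\|\le4\|w_g\|$.
- If $t_g\ge0.93\rho$, put $y_g':=\rho e_k$. Here $w_g=-be_k+\nu_g$ with $b\ge0.03\rho-1/(2G)\ge0.02\rho$. Inside the ball, $\|w_g\|\ge0.02\rho$. On its boundary, $\|w_g\|\ge0.02\rho\sin\angle(y_g,e_k)$. Either way, $\|y_g-y_g'\|\le100\|w_g\|$.

The last case also shows that $\|w_g\|\ge0.004\rho\ge\epsilon$ whenever $t_g\in[0.93\rho,0.97\rho]$.

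*Step 3: the remaining variables.* Let $G'$ be the number of blocks in the last case. Let $u'$ be the projection of $\frac12-G'/(2G)$ onto $[-4\epsilon,4\epsilon]$. On $[-\omega,\omega]$ define

$$\Phi(s):=\operatorname{Prob}\{\text{unmarked},\ \bar c>s\}=(1-\pi)\Big(1-\Big(\frac{s+\omega}{2\omega}\Big)^m\Big).$$

Choose $s'$ with $\Phi(s')=\alpha(1-G'/(2G))$, and put $v':=\bar H(y',u',s')$. Then $(y',u',v',s'-v')$ is a KKT point with multiplier one.

If some $t_g$ lies in $[0.93\rho,0.97\rho]$, then $|u-u'|+|s-s'|\le9\epsilon\le9\|w\|$. Otherwise $\zeta_u=G'/(2G)$, so $|u-u'|\le|w_u|$ and $\Phi(s)-\Phi(s')=\alpha(p-1)$. On the interval where $\Phi\le9\alpha/8$ we have $|\Phi'|\ge7/(64\omega)\ge1$. Hence $|s-s'|\le r$.

Finally, $\bar H$ is convex and its gradient has norm at most $2$ at both points. Together with $|H|\le r$, this gives $|v-v'|\le Cr$. Thus $d(z,Z^*)\le Cr$. □

**Theorem 5.1** *Let $m\ge1$, $\alpha\le1/4$, $n\ge n_0$ and $\epsilon\le\epsilon_0$. Suppose that*

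$$N\le\frac{\min\{n,\ \epsilon^{-2}\ln(m/\alpha)\}}{C\alpha\epsilon^2}.$$

*In Example 5.1, with probability at least $1-1/(\alpha\epsilon^2N)$, every globally optimal decision $x$ of the SAA problem satisfies $d(x,X^*)>\epsilon$.*

*Proof* Consider three events:

(a) $S\le(1-8\epsilon)\alpha N/2$;

(b) at least $N/4$ scenarios are unmarked;

(c) each block contains at most $\pi N\rho/50$ marked scenarios.

By Lemma 5.1 and (11), event (a) fails with probability at most $1/(32\alpha\epsilon^2N)$. By Chebyshev's inequality, (b) fails with probability at most $4/N$. The mean block size is $4\pi N\rho^2\le\pi N\rho/100$. Thus (c) fails with probability at most $10^4/(\pi N\rho^2)\le1/(16\alpha\epsilon^2N)$. Assume that all three events occur.

Put $\kappa_g:=\min_kn_{g,k}/(\alpha N)$. The smallest count is at most the block size divided by $l$, so (c) gives $\kappa_g\le0.01\rho$.

At an SAA optimum, $v$ is the sample CVaR of $\bar c$, and $(y,u)$ minimizes $f_0$ plus this CVaR. Let $\Psi$ be the same sum with all $\omega_i$ set to zero. Then $\Psi(y,u)\le\min\Psi+2\omega$.

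By (b), replacing the noise-free values of $\bar c$ by their positive parts leaves the sample CVaR unchanged. Reducing the number of positive values in each block to at most $\min_kn_{g,k}$ cannot increase it. At most $S\le\alpha N$ positive values then remain. Therefore

$$\Psi(y,u)\ge\tfrac12u^2-\tfrac12u+\sum_g\Big(\kappa_g(t_g-0.95\rho+u)_+-\tfrac12(t_g-0.9\rho)_+^2\Big).$$

Equality holds when each $y_g$ equals $\rho e_k$ for a least frequently hit $k$.

Each summand is nonincreasing in $t_g$, with slope at most $-0.03\rho$ on $[0.94\rho,\rho]$. When all $t_g$ equal $\rho$, the right-hand side is $\frac12u^2-(\frac12-S/(\alpha N))u$ plus a constant. By (a), the coefficient in parentheses is at least $4\epsilon$. Hence

$$\tfrac12\epsilon^2=2\omega\ge\Psi(y,u)-\min\Psi\ge\tfrac12(4\epsilon-u)^2+0.0003\rho^2\,\#\{g:t_g<0.99\rho\}.$$

It follows that $u\ge3\epsilon$ and $t_g\ge0.99\rho$ for all $g$.

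A true stationary point within distance $\epsilon$ would have $t_g>0.97\rho$ in every block. By the proof of Proposition 5.1 with $r=0$, its $u$-coordinate would be zero. This is a contradiction. □

**Corollary 5.1** *Fix $K\ge K_0$. Let $N^*$ be the least integer such that $\operatorname{Prob}\{\mathbb D(X_N,X^*)>\epsilon\}\le1/2$ for all $N\ge N^*$ and all problems with parameters $n,m,\alpha$ that satisfy Assumptions 2.1–2.2. Then (1) holds for $m\ge1$, $\alpha\le1/4$, $n\ge n_0$ and $\epsilon\le\epsilon_0$. In particular, $\sup_nN^*$ has order $\alpha^{-1}\epsilon^{-4}\ln(m/\alpha)$.*

*Proof* The upper bound is Theorem 4.1. In Example 5.1, the SAA problem always satisfies Slater's condition, so its optimal decisions belong to $X_N$. Apply Theorem 5.1 with the largest admissible $N$, after adjusting $n_0$ and $\epsilon_0$ so that $\alpha\epsilon^2N>2$. □

*Remark 5.1* The example meets the continuity, smoothness, transversality and bounded support hypotheses of [1, Theorem 4.2]. To see this, encode the discrete part of the scenario by a uniform variable on finitely many disjoint closed intervals, and interpolate the coefficients smoothly between them. Transversality holds because each row has its own additive noise.

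*Remark 5.2* Theorem 5.1 and Lemma 4.1 also show that the sample size $\alpha^{-1}\delta^{-2}\ln(m/\alpha)$ given by Proposition 4.1 has optimal order among dimension-free bounds, for small $\delta$.

## 6 DC-Approximation

For a parameter $\tau>0$, the DC-approximation [1, 4] uses the normalized constraint

$$H^{\rm DC}(x):=\frac1{\alpha\tau}\mathbb E\big[(c(x,\xi)+\tau)_+-c(x,\xi)_+\big]-1\le0.$$

In this section, Assumption 2.2 is read with $H^{\rm DC}$ in place of $H$ and $R$, and without the variable $\eta$.

The next example places the two kinks of the integrand so that they cancel in expectation but not in the sample. Exploiting many sign patterns near a common kink is an idea also used in [8, 9].

**Theorem 6.1** *Let $n\ge4$, $m\ge2$, $\alpha\le1/4$, $0<\tau\le1$ and $\epsilon\le\epsilon_0$. There is a problem satisfying Assumptions 2.1–2.2 with an absolute constant, with $H^{\rm DC}$ smooth and convex on $\mathcal X$, that has the following property. If*

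$$N\le\frac{n\ln m}{C\alpha\epsilon^2},$$

*then, with probability at least $1-6/(\alpha\epsilon^2N)$, its SAA problem has a local minimizer at distance at least $2\epsilon$ from every true stationary point.*

*Proof* Multiplying the constraints by $\tau$ reduces the proof to $\tau=1$.

*Construction.* Use the occupancy model with $\pi=\alpha$, $l=2$, $m'=m-1$ and $G=\lfloor(n-2)/2\rfloor$. Then $G\ln M\ge(n/5)\ln m$.

Let the $e_k$ be $M$ equally spaced unit vectors in the plane. Put $\rho:=1/(2\sqrt G)$ and $Y:=\rho\operatorname{conv}\{e_k\}$. Choose $h\in(0,\rho)$ so small that the caps $\{y\in Y:e_k^Ty\ge\rho-2h\}$ are disjoint and contain no centers of faces other than vertices. Let $d_0>0$ be the distance from the caps to those other centers.

Each vertex $y^*$ of $Y^G$ is the unique maximizer of $y\mapsto y^Ty^*$ over this polytope. Hence there is $d_1>0$ such that, near each vertex in $Y^G$,

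$$-\tfrac12\|y\|^2\ge-\tfrac12\|y^*\|^2+d_1\|y-y^*\|. \tag{12}$$

Choose $0<\kappa<\min\{\epsilon,d_0/2,d_1/2\}$. Let $\omega_1,\dots,\omega_m$ be independent, with smooth densities supported in $[-\kappa h/8,\kappa h/8]$. For a marked scenario define

$$\varphi(y,u):=u-\frac{\kappa h}2+\max\Big\{\omega_m,\ \max_{i<m}\big(\kappa(e_{(i,\ell_i)}^Ty_g-\rho+h)+\omega_i\big)\Big\}.$$

Split the marked scenarios independently and equally into types A and B. Split the unmarked ones into types V and O, as in the table.

| Type | Probability | $c$ | $(c+1)_+-c_+$ |
|---|---|---|---|
| A | $\alpha/2$ | $\varphi-1$ | $\varphi_+$ |
| B | $\alpha/2$ | $\varphi$ | $1+\min(\varphi,0)$ |
| V | $\alpha$ | $-\frac12-v+\max_i\omega_i$ | $c+1$ |
| O | $1-2\alpha$ | $-\frac32+\max_i\omega_i$ | $0$ |

Take $\mathcal X:=Y^G\times[-\frac18,\frac18]\times[-\frac14,\frac14]$, with any unused coordinate fixed at zero, and

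$$f(y,u,v):=v-\tfrac12u+\tfrac12(u+2\epsilon)^2-\tfrac12\|y\|^2.$$

*The true problem.* From the table,

$$H^{\rm DC}=\tfrac12u+\sum_g\Upsilon(y_g)-v.$$

Here $\Upsilon$ is smooth, convex, $\kappa$-Lipschitz and locally constant off the caps. Also $|H^{\rm DC}+v|\le1/8$. Assumption 2.1 and Slater's condition follow.

For the error bound, assume $r<1/10$. As in Step 1 of Proposition 5.1, $v$ is interior, $|H^{\rm DC}|\le r$ and $|\lambda-1|\le r$. It therefore suffices to prove an error bound for the reduced objective

$$\tfrac12(u+2\epsilon)^2+\sum_g\big(\Upsilon(y_g)-\tfrac12\|y_g\|^2\big).$$

Without $\Upsilon$, the residual in block $g$ equals the distance from $y_g$ to the center of the smallest face containing it. Adding $\Upsilon$ leaves all face centers stationary, by (12) in the case of vertices. At any other point it reduces the residual by at most one half, because $\kappa<d_0/2$. This proves the error bound. It also shows that every true stationary point has $u=-2\epsilon$.

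*The sampled problem.* Interchange the labels $1$ and $2$ in every scenario of type B. This preserves the distribution of the labels. Let $S$ be the occupancy statistic of the relabeled sample, and let $y^*$ be a vertex of $Y^G$ that selects a minimizing pair in each block. In the original labels, $S$ counts the type A scenarios that hit the selected pairs together with the type B scenarios that do not.

By Lemma 5.1 and Chebyshev's inequality, the following hold with the stated probability: $S\le(1-8\epsilon)\alpha N/2$, and the type counts $N_A,N_B,N_V$ are within factors $1\pm\epsilon$ of their means.

The sample constraint reads $v\ge V_N(y,u)$, where

$$V_N:=\frac1{N_V}\Big(\sum_{\text{type A}}\varphi_++\sum_{\text{type B}}\min(\varphi,0)\Big)+v_0,\qquad|v_0|\le3\epsilon.$$

The function $V_N$ is $2\kappa$-Lipschitz in $y$. For $u\in[0,\kappa h]$ its values lie in $(-\frac14,\frac14)$.

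At $y^*$, the value of $\varphi$ is within $\kappa h/8$ of $u+\kappa h/2$ for a hit, and within $\kappa h/8$ of $u-\kappa h/2$ otherwise. Thus the derivative of $u\mapsto f(y^*,u,V_N(y^*,u))$ is

$$2\epsilon-\tfrac12+\frac S{N_V}\le-\tfrac32\epsilon\ \text{ at }u=0,\qquad2\epsilon+\kappa h-\tfrac12+\frac{N_A}{N_V}\ge\epsilon\ \text{ at }u=\kappa h.$$

This function therefore has a minimizer $u^*$ over $[0,\kappa h]$ in the interior of that interval. By (12) and $2\kappa<d_1$, the point $(y^*,u^*,V_N(y^*,u^*))$ is a local minimizer of the SAA problem. Since $u^*>0$, the claim follows. □

*Remark 6.1* The distribution function of $c$ in this example is smooth, as required by [1, Assumption 5.3], but the density is large near the kinks. The theorem does not exclude better estimates under a quantitative density bound. Theorem 4.1 needs no such bound.

## 7 Concluding Remarks

For bounded affine joint constraints under Assumptions 2.1–2.2, the dependence on $n$ and $\epsilon$ suggested in [1] is correct up to a logarithm when $n\le\epsilon^{-2}\ln(m/\alpha)$. Beyond that dimension, the worst-case CVaR sample size has order $\alpha^{-1}\epsilon^{-4}\ln(m/\alpha)$. The exponential convergence theorems for CVaR and DC have the same form, but their constants behave differently: the DC sample size is unbounded in $n$ and, separately, in $m$.

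Several questions remain. We have not closed the factor $\ln(1/\epsilon)$ in the low-dimensional part of (1), and we give no upper bound for the DC scheme. Our upper bounds concern the decision $x$ and not the auxiliary variable $\eta$. Our lower bounds use nonconvex objectives and concern SAA itself, so convex objectives or other estimators may behave better.

## Appendix

We use two published facts.

1. If $B$ is binomial with success probability at most $1/2$ and mean $\mu$, and if $0<\delta\le1/2$ and $\delta^2\mu\ge3$, then $\operatorname{Prob}\{B\le(1-\delta)\mu\}\ge e^{-9\delta^2\mu}$ [20].
2. Multinomial counts are negatively associated [21]. In particular, the probability that all of them exceed a threshold is at most the product of the individual probabilities.

For $\mu\le12$ we have $\operatorname{Prob}\{B=0\}\ge4^{-12}$. For $\mu>12$ we may apply the first fact with $\max\{\delta,\sqrt{3/\mu}\}$ in place of $\delta$. Hence, for all $\mu$ and $0<\delta\le1/2$,

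$$\operatorname{Prob}\{B\le(1-\delta)\mu\}\ge e^{-27-9\delta^2\mu}. \tag{13}$$

*Proof of Lemma 5.1* Let $N_g$ be the number of marked scenarios in block $g$. Put $\mu_g:=N_g/l$ and $\mu:=\mathbb E\mu_g=\bar\mu/G$. Given $N_g$, the counts $n_{g,k}$ form $m'$ independent multinomial vectors, and $\min_kn_{g,k}\le\mu_g$ always.

Put $\delta(t):=\min\{1/2,\sqrt{\ln M/(9t)}\}$. By (13) and the second fact,

$$\operatorname{Prob}\Big\{\min_kn_{g,k}\le(1-\delta(\mu_g))\mu_g\ \Big|\ N_g\Big\}\ge1-(1-e^{-27}/M)^M\ge1/C.$$

Therefore $\mu-\mathbb E\min_kn_{g,k}\ge\mathbb E[\mu_g\delta(\mu_g)]/C$.

The size-biased version of $\mu_g$ has mean at most $\mu+1/2$. It is thus at most $2\mu+1$ with probability at least $1/2$, so $\mathbb E[\mu_g\delta(\mu_g)]\ge\mu\,\delta(2\mu+1)/2$. Summing over $g$ gives

$$\mathbb ES\le\bar\mu\Big(1-C^{-1}\min\big\{1,\sqrt{G\ln M/\bar\mu}\big\}\Big).$$

For sufficiently small $\kappa_0$, the hypotheses of the lemma imply $\mathbb ES\le(1-2\delta)\bar\mu$.

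Replacing one scenario by an independent copy increases $S$ by at most one. It can do so only if the new scenario hits a previously fixed minimizing pair in its block, which has probability $\pi/l$. The Efron–Stein inequality [22] gives $\operatorname{Var}S\le\bar\mu$, and Chebyshev's inequality finishes the proof. □
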